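# Learning Minimum-Energy Controls at the Effective Rank of the Gramian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many experiments are needed to learn the minimum-energy controls of an unknown linear system, when each experiment records only a random input and a noisy final state, and the time horizons may all differ. The answer is the effective rank of the controllability Gramian plus a noise term. It can be far smaller than both the state dimension and the length of the inputs. First, we give a polynomial-time estimator that attains this number up to logarithmic factors and a factor measuring transient amplification, which equals one for normal and for contractive state matrices. The estimator uses no knowledge of the Gramian or of the noise statistics, and its guarantee involves no controllability or stability margin. Then, we prove a matching lower bound for each individual system, valid even for a learner that knows the system up to a rotation of the state coordinates. Finally, we show that the amplification factor cannot be removed.

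## I. Introduction

Direct data-driven methods compute controls from experiments without first building a model [1], [2]. One of their main promises is that controlling a system may take less data than identifying it. This matters most for large networks, where the number $n$ of states can exceed any realistic number of experiments.

Baggio and Pasqualetti [3] study minimum-energy control with heterogeneous data, namely inputs and endpoint states from experiments of different lengths. For a system with $m$ inputs, their formulas need $n+mT_i$ experiments for each horizon $T_i$ that is used. With noise of known variance, they prove convergence in the limit of infinite data. They leave open the derivation of finite-sample bounds and the effect of uncertain variances.

In this paper we characterize the amount of data that the problem requires. Let $W_T$ be the $T$-steps controllability Gramian, $\varepsilon$ the tolerated final error per unit input norm, and $\sigma_e^2$ the variance of the noise on each state. Up to the factors mentioned in the abstract, and under the conditions of Corollary V.3, the number of experiments is

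$$
d_T(\varepsilon)+\frac{n\sigma_e^2}{\varepsilon^2},\qquad\text{where}\quad d_T(\varepsilon)=\sum_{i=1}^n\min\Big\{1,\frac{\lambda_i(W_T)}{\varepsilon^2}\Big\}. \tag{1}
$$

We call $d_T(\varepsilon)$ the *effective rank* of the Gramian. Apart from the Gramian, the dimension enters only through the total noise power $n\sigma_e^2$. Networks with few actuators typically have many small Gramian eigenvalues [4]. Thus, the property that makes a network hard to control also makes its optimal controls cheap to learn.

**Related work.** The expressions of optimal controls in [3], [5], [6] require at least $mT$ experiments. So do the recent finite-sample guarantees of Sharma and Katewa [7]. Sun, Oymak and Fazel [8] identify single-output systems of order $R$ from $O(mR\log^2T)$ final measurements, using shaped inputs of a common length. Their count multiplies the exact order by $m$, and their error bound grows as $\sqrt T$. Werner and Peherstorfer [9] show that the data needed for stabilization scale with the minimal order, when consecutive states are measured. Spectral filtering [10] avoids the dependence on the order for symmetric dynamics, through a basis fixed in advance. To our knowledge, no earlier result ties the number of experiments to the Gramian spectrum of a general system.

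Effective rank also governs randomized low-rank approximation [11], which uses products with a matrix and with its transpose. A control experiment gives only a forward product, and such access is much weaker in general [12], [13]. We show that time invariance makes up for the missing transpose.

Our proofs borrow Hankel matrices from realization theory [14], and refinement on fresh batches from the golfing scheme [15]. Windows that shrink toward the boundary, and the trace argument in Lemma III.1(i), appear in estimation under shift invariance; see Ostrovskii [16, Sec. 3.3 and Prop. 2.2] and the work cited there. The use of rotational invariance against adaptive queries is standard, e.g., see [17].

**Contribution.** First, we estimate the controllability matrix in spectral norm from a number of noisy heterogeneous experiments governed by its effective rank (Theorem III.3). Second, we derive from this estimate controls that use no more than the minimum energy and have a guaranteed final error, simultaneously for all reachable targets (Theorem IV.1). Third, we prove lower bounds for the control problem itself, system by system (Theorem V.2), and show that our dependence on transient amplification is sharp (Theorem V.4).

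**Organization.** Section II describes the setting. Section III constructs the estimator, and Section IV the controls. Section V contains the lower bounds, and Section VI concludes the paper.

**Notation.** The spectral norm, Frobenius norm, pseudoinverse and $i$-th largest singular value of $M$ are $\|M\|$, $\|M\|_F$, $M^\dagger$ and $s_i(M)$, with $s_i(M)=0$ beyond the rank. If $M=[M_0\ M_1\ \cdots]$ has $n\times m$ blocks and $J$ is an interval of integers, then $M[J]$ consists of the blocks indexed by $J$. In particular, $M[0,t)$ consists of the first $t$ blocks.

We use three standard facts [18], [19] on a matrix $G$ with i.i.d. standard normal entries. Here $M$ is fixed and $t>0$.

- **(G1)** A $\Lambda$-Lipschitz function of $G$ exceeds its mean by more than $\Lambda\sqrt{2t}$ with probability at most $e^{-t}$.
- **(G2)** (Chevet–Gordon) If $G$ has $q$ columns, then $\mathbb E\|MG\|\le\|M\|_F+\sqrt q\|M\|$ and $\mathbb E\min_{\|x\|=1}\|MGx\|\ge\|M\|_F-(\sqrt q+1)\|M\|$.
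- **(G3)** If $G$ is $q\times b$ with $q\le b$, then its $q$ singular values lie within $\sqrt q+\sqrt{2t}$ of $\sqrt b$ with probability at least $1-2e^{-t}$.

## II. System dynamics and available data

We study the system

$$
x(t+1)=Ax(t)+Bu(t),
$$

with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ unknown. Let $C_T=[B\ AB\ \cdots\ A^{T-1}B]$ and $W_T=C_TC_T^\top$. Inputs are stacked in reverse time order, so that $x(T)=A^Tx(0)+C_Tu$.

The data come from $N$ experiments with deterministic horizons, indexed so that $T_1\ge\dots\ge T_N$. Experiment $j$ provides an input $u_j\in\mathbb R^{mT_j}$ and the measurement

$$
y_j=C_{T_j}u_j+e_j .
$$

The error $e_j$ collects sensor noise, the effect of process and actuator noise, and the free response to the initial state. Recorded initial states can be removed exactly (Remark 1). We assume the following.

**(A1)** The inputs are independent standard Gaussian vectors, and $(e_1,\dots,e_N)$ is independent of them.

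The errors may be biased and mutually dependent, and no two horizons need coincide.

Let $\kappa\in[1,\infty]$ be the smallest constant such that

$$
\|A^kx\|\le\kappa\max\{\|x\|,\|A^lx\|\}\quad\text{for all }x\text{ and }0\le k\le l. \tag{2}
$$

We define the *amplification factor* as

$$
\mu=\min\{\kappa^2,n\}.
$$

Clearly $\kappa\le\sup_{k\ge0}\|A^k\|$. If $A=S\Lambda S^{-1}$ with $\Lambda$ diagonal, then also $\kappa\le\|S\|\|S^{-1}\|$, because $k\mapsto\|\Lambda^kx\|^2$ is convex. Hence $\mu=1$ for every contraction and for every normal matrix, stable or not.

## III. Data-based representation of the controllability matrix

Correlating final states with inputs gives an unbiased estimate of the controllability matrix. With fewer than $mT$ experiments its error is large, but the error is small on any fixed subspace of low dimension. We use time invariance to find suitable subspaces, project onto them, and repeat on the residuals.

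Throughout this section, fix $\varepsilon>0$ and let $D=d_{T_1}(\varepsilon)+m$. If $M=C_{T_1}P$ with $\|P\|\le1$, and if $\|M\|\le a$ for some $a\ge\varepsilon$, then

$$
\|M\|_F^2\le\sum_i\min\{a^2,\lambda_i(W_{T_1})\}\le a^2D. \tag{3}
$$

### A. Local Hankel matrices

Split $\{0,\dots,\tau-1\}$ into halves of sizes $\lceil\tau/2\rceil$ and $\lfloor\tau/2\rfloor$. Starting from its outer end, cut each half into intervals of lengths $1,2,4,\dots$, truncating the last one. The resulting partition $\mathcal P_\tau$ has at most $2\log_2(2\tau)$ intervals. If $J\in\mathcal P_\tau$ has length $\ell$, then $J+k\subseteq\{0,\dots,\tau-1\}$ for all $|k|<\ell$. For $M\in\mathbb R^{n\times m\tau}$ we can therefore define

$$
\mathcal H_J(M)=\frac1{\sqrt{2\ell-1}}\begin{bmatrix}M[J-\ell+1]\\ \vdots\\ M[J+\ell-1]\end{bmatrix}.
$$

**Lemma III.1 (Properties of local Hankel matrices).** *Let $\tau\le T_1$, let $C=C_\tau$, and let $J\in\mathcal P_\tau$ have length $\ell$.*

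*(i) $\|C[J]v\|\le\sqrt{2\mu}\,\|\mathcal H_J(C)v\|$ for all $v$.*

*(ii) $s_{r+1}(\mathcal H_J(C))\le\varepsilon\sqrt{2D/r}$ for every integer $r\ge4\mu D$.*

*(iii) There is a set $\mathcal V_J$ of at most $3\ell$ matrices, each with at most $2m$ orthonormal columns, such that $\|\mathcal H_J(M)\|\le\sqrt{3/2}\,\max_{V\in\mathcal V_J}\|MV\|$ for all $M$.*

*Proof.* (i) With $x=C[J-\ell+1]v$, we have $C[J+k]v=A^{k+\ell-1}x$. By (2),

$$
\|C[J]v\|^2\le\kappa^2\big(\|C[J-k]v\|^2+\|C[J+k]v\|^2\big).
$$

Averaging over $|k|<\ell$ gives the claim with $\kappa^2$ in place of $\mu$.

To obtain it with $n$, fix $w\in\mathbb R^n$. The sequences $f(i)=w^\top A^ix$, $x\in\mathbb R^n$, form a space of dimension at most $n$ that is invariant under $f\mapsto f(\cdot+1)$. The orthogonal projector onto their restrictions to $\{0,\dots,\ell-1\}$ has trace at most $n$. Its diagonal entry at some index $i_0$ is thus at most $n/\ell$, so $f(i_0)^2\le\frac n\ell\sum_{i<\ell}f(i)^2$ for every such $f$. Applying this to $f(\cdot+\ell-1-i_0)$ gives

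$$
f(\ell-1)^2\le\frac n\ell\sum_{i=0}^{2\ell-2}f(i)^2 .
$$

It remains to sum over an orthonormal basis of vectors $w$.

(ii) The matrix $\mathcal H_J(C)$ has rank at most $n$, which settles the case $\mu=n$. Let $\mu=\kappa^2$. The two matrices $C[J\pm(\ell-1)]$ are submatrices of $C_{T_1}$, so each has at most $\kappa^2D$ singular values above $\varepsilon/\kappa$. Let $P$ project onto the orthogonal complement of all the corresponding right singular vectors. Then $\operatorname{rank}(I-P)\le2\kappa^2D\le r/2$.

By (2), $\|C[J+k]P\|\le\varepsilon$ for all $|k|<\ell$. By (3), $\|\mathcal H_J(C)P\|_F^2\le\varepsilon^2D$. Hence

$$
s_{r+1}(\mathcal H_J(C))\le s_{r+1-\operatorname{rank}(I-P)}(\mathcal H_J(C)P)\le\varepsilon\sqrt{2D/r}.
$$

(iii) Let $p=3\ell-2$ and $s=\min J-\ell+1$. The matrix $\sqrt{2\ell-1}\,\mathcal H_J(M)$ is a submatrix of the matrix with blocks $M_{s+((i+k)\bmod p)}$, $0\le i,k<p$. The latter is block circulant up to a permutation of its rows. Its norm is therefore

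$$
\max_{\omega^p=1}\Big\|\sum_{i<p}\omega^iM_{s+i}\Big\|=\sqrt p\,\max_{\omega^p=1}\|MF_\omega\|,
$$

where $F_\omega$ has $m$ orthonormal complex columns and does not depend on $M$. Let $V_\omega$ be an orthonormal basis of the span of their real and imaginary parts. Then $\|MF_\omega\|\le\|MV_\omega\|$, and $p/(2\ell-1)\le3/2$. ∎

### B. Correlation estimates

The next lemma bounds the error on a fixed subspace in terms of observed residuals only. This is why the estimator needs no noise statistics.

**Lemma III.2 (Error on a fixed subspace).** *Let $\Delta$, $E$ and $V$ be fixed, where $V$ has $q$ orthonormal columns. Let $U$ be standard Gaussian with $b$ columns, and set $R=\Delta U+E$ and $Z=RU^\top/b-\Delta$. If $h=\sqrt q+\sqrt{2t}\le\sqrt b/10$, then with probability at least $1-4e^{-t}$,*

$$
\|ZV\|\le\frac{2\|R\|_F+11h\|R\|}{b},\qquad \|ZV\|_F\le\frac{7h\|R\|_F}{b}.
$$

*Proof.* The matrix $G=V^\top U$ is standard Gaussian and independent of $R_0=R-\Delta VG=\Delta(I-VV^\top)U+E$. Further,

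$$
bZV=RG^\top-b\Delta V=\Delta V(GG^\top-bI)+R_0G^\top. \tag{4}
$$

By (G1)–(G3), with probability at least $1-4e^{-t}$,

$$
\begin{aligned}
&\|G\|\le1.1\sqrt b, &&\|GG^\top-bI\|\le2.1h\sqrt b,\\
&\|R_0G^\top\|\le\|R_0\|_F+h\|R_0\|, &&\|R_0G^\top\|_F\le h\|R_0\|_F .
\end{aligned}
$$

Let $\alpha=\sqrt b\|\Delta V\|$. Then $\|R-R_0\|\le1.1\alpha$. Since this difference has rank at most $q$, also $\|R-R_0\|_F\le1.1h\alpha$. The two expressions in (4) give

$$
\alpha\le1.1\|R\|+\sqrt b\|ZV\|,\qquad b\|ZV\|\le\|R\|_F+h\|R\|+4.3h\alpha .
$$

Because $h\le\sqrt b/10$, we get $0.57\,b\|ZV\|\le\|R\|_F+5.73h\|R\|$, which proves the first bound.

Similarly, with $\alpha_F=\sqrt b\|\Delta V\|_F$,

$$
\alpha_F\le1.1\|R\|_F+\sqrt b\|ZV\|_F,\qquad b\|ZV\|_F\le h\|R\|_F+3.2h\alpha_F .
$$

Thus $0.68\,b\|ZV\|_F\le4.52h\|R\|_F$. ∎

### C. The estimator

The parameters are the accuracy $\varepsilon$, a failure probability $\delta\in(0,1)$, and a number of rounds $K\ge1$. Let $N=2Kb$, and divide the experiments into $2K$ consecutive groups of size $b$. Set

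$$
L=3\log(3KT_1/\delta),\qquad a_k=2^{K-k}\varepsilon,\qquad \tau_0=T_1,\qquad\tau_k=T_{2kb}.
$$

Start from $\hat C^{(0)}=0\in\mathbb R^{n\times m\tau_0}$. Round $k=1,\dots,K$ computes $\hat C^{(k)}\in\mathbb R^{n\times m\tau_k}$ as follows.

1. For group $2k-1$, let $R$ have columns $y_j-\hat C^{(k-1)}[0,T_j)\,u_j$, and let the columns of $U$ be the first $m\tau_k$ entries of the inputs $u_j$. Set $Y=\hat C^{(k-1)}[0,\tau_k)+RU^\top/b$. Define $R'$, $U'$ and $Y'$ in the same way from group $2k$.

2. Choose the rank
$$
r=\Big\lfloor\frac{b}{150^2L}\min\Big\{1,\frac{b\,a_k^2}{\|R'\|^2}\Big\}\Big\rfloor, \tag{5}
$$
where the minimum is $1$ if $R'=0$.

3. For each $J\in\mathcal P_{\tau_k}$, let $\Pi_J$ project onto the $\min\{r,m|J|\}$ leading right singular vectors of $\mathcal H_J(Y)$. Set $\hat C^{(k)}[J]=Y'[J]\,\Pi_J$.

The output is $\hat C=\hat C^{(K)}$. Since $|\mathcal P_{\tau_k}|\le L$, step 3 takes at most $KL$ singular value decompositions in total. Processing the longest experiments first ensures that every block needed in step 1 was estimated in the previous round.

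We measure the errors by two numbers $\nu,\sigma\ge0$, which the estimator does not use.

**(A2)** For each group, the matrix $E$ with columns $e_j$ satisfies $\|E\|_F\le\nu\sqrt b$ and $\|E\|\le\sigma\sqrt b+\nu$.

For instance, errors with $\|e_j\|\le\nu$ satisfy (A2) with $\sigma=\nu$.

**Theorem III.3 (Learning at the effective rank).** *Let $(A,B)$ and the horizons be arbitrary. Assume (A1), $2^K\varepsilon\ge\|C_{T_1}\|$, and*

$$
b\ \ge\ c\,\mu L^2\Big[\big(d_{T_1}(\varepsilon)+m\big)\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)+\frac{\nu^2}{\varepsilon^2}\Big], \tag{6}
$$

*where $c$ is an absolute constant. Then, conditionally on any errors that satisfy (A2),*

$$
\|\hat C-C_{T_N}\|\le\varepsilon
$$

*with probability at least $1-\delta$.*

*Proof.* We take $c=10^8$ and make no attempt to optimize it. Let $\Delta^{(k)}=C_{\tau_k}-\hat C^{(k)}$ and $\varphi_k^2=2LDa_k^2+\nu^2$. We show by induction that

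$$
\|\Delta^{(k)}\|\le a_k,\qquad\|\Delta^{(k)}\|_F\le\varphi_k. \tag{7}
$$

For $k=0$ this follows from (3). Condition on the first $k-1$ rounds, and assume (7) for $k-1$. Write $a=a_k$, $\varphi=\varphi_k$, $\tau=\tau_k$, $C=C_\tau$ and $\theta=a/\sqrt{c\mu L}$. Then $\|\Delta^{(k-1)}\|\le2a$ and $\|\Delta^{(k-1)}\|_F\le2\varphi$. Since $a\ge\varepsilon$, condition (6) gives

$$
\varphi^2\le2b\theta^2,\qquad a^2+\sigma^2\le\frac{b\theta^2}{LD}. \tag{8}
$$

*Step 1: residuals and rank.* We have $R=X+E$, where $X$ has columns $\Delta^{(k-1)}[0,T_j)u_j$. Extend each $u_j$ to length $m\tau_{k-1}$ by independent Gaussian entries, and collect these vectors in $\bar U$. Then $X$ is the conditional expectation of $\Delta^{(k-1)}\bar U$ given the inputs. By Jensen's inequality and (G2),

$$
\mathbb E\|X\|\le2\varphi+2a\sqrt b,\qquad\mathbb E\|X\|_F\le2\varphi\sqrt b .
$$

Both norms are $2a$-Lipschitz in the inputs, and $2L\le b$. By (G1) and (A2), except with probability $2e^{-L}$,

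$$
\|R\|\le(\sigma+4a)\sqrt b+3\varphi\le(\sigma+5a)\sqrt b,\qquad\|R\|_F\le5\varphi\sqrt b. \tag{9}
$$

Together with (8), this yields

$$
\frac{\|R\|}b\le\frac{6\theta}{\sqrt{LD}},\qquad\frac{\|R\|_F}b\le8\theta. \tag{10}
$$

The same holds for $R'$. Substituting (6) and (10) into (5), we find

$$
r\ge\Big\lfloor\frac{c\mu LD}{36\cdot150^2}\Big\rfloor\ge64\mu LD. \tag{11}
$$

*Step 2: the discarded directions.* Let $\Delta=\Delta^{(k-1)}[0,\tau)$. Then $R=\Delta U+\tilde E$, where $\tilde E$ depends only on the errors and on the input entries not included in $U$. Hence $\tilde E$ is independent of $U$. Conditionally on $\tilde E$, Lemma III.2 applies to $Z=Y-C=RU^\top/b-\Delta$.

Apply it with $t=L$ to all $V\in\mathcal V_J$, $J\in\mathcal P_\tau$. There are at most $3\tau$ such matrices, and $h\le3\sqrt{LD}\le\sqrt b/10$. By (10), except with probability $12\tau e^{-L}$, all of them satisfy $\|ZV\|\le214\theta$. Lemma III.1(iii) then gives $\|\mathcal H_J(Z)\|\le263\theta$.

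By the definition of $\Pi_J$ and Weyl's inequality,

$$
\|\mathcal H_J(C)(I-\Pi_J)\|\le s_{r+1}(\mathcal H_J(C))+2\|\mathcal H_J(Z)\|.
$$

Lemma III.1(i)–(ii) and (11) now imply

$$
\|C[J](I-\Pi_J)\|\le\sqrt{2\mu}\Big(\frac a{\sqrt{32\mu L}}+526\theta\Big)\le\frac a{2\sqrt L}. \tag{12}
$$

By (3), we also have $\|C[J](I-\Pi_J)\|_F^2\le a^2D$.

*Step 3: the retained directions.* Let $Z'=Y'-C$. Let $V_{J,q}$ contain the $q$ leading right singular vectors of $\mathcal H_J(Y)$, padded with zeros outside $J$. These matrices are independent of group $2k$. Apply Lemma III.2 to $Z'$ and $V_{J,q}$ with $t=L+q$, for every $J$ and every $q\ge1$ for which its hypothesis holds. The total failure probability is at most $4\tau\sum_{q\ge1}e^{-L-q}\le4\tau e^{-L}$.

The random value $q=\min\{r,m|J|\}$ is among those covered, because $r\ge L$ gives $h\le3\sqrt r\le\sqrt b/10$. Using (5), (9) and (10),

$$
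\begin{aligned}
\|Z'[J]\Pi_J\|&\le16\theta+\frac{33\sqrt r\,\|R'\|}b\le16\theta+\frac{33a}{150\sqrt L}\le\frac a{2\sqrt L},\\
\|Z'[J]\Pi_J\|_F&\le105\,\varphi\sqrt{r/b}\le\frac\varphi{\sqrt{2L}}.
\end{aligned} \tag{13}
$$

*Step 4: conclusion.* We have

$$
\Delta^{(k)}[J]=C[J](I-\Pi_J)-Z'[J]\Pi_J,
$$

and the two terms have orthogonal row spaces. There are at most $L$ intervals, so (12) and (13) give

$$
\|\Delta^{(k)}\|^2\le\sum_J\|\Delta^{(k)}[J]\|^2\le a^2,\qquad\|\Delta^{(k)}\|_F^2\le LDa^2+\frac{\varphi^2}2\le\varphi^2 .
$$

This is (7). The round fails with probability at most $(4+16\tau)e^{-L}\le\delta/K$. A union bound over the rounds completes the proof, since $a_K=\varepsilon$ and $\tau_K=T_N$. ∎

Suppose the errors are i.i.d. $\mathcal N(0,\Sigma)$. By (G1) and (G2), assumption (A2) holds with $\sigma^2=4\|\Sigma\|$ and $\nu^2=4\operatorname{tr}\Sigma$, except with probability $4Ke^{-b/2}\le\delta$. For $\Sigma=\sigma_e^2I$, accuracy $\varepsilon$ is therefore reached with probability at least $1-2\delta$ from

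$$
N=O\Big(\mu KL^2\Big[d_{T_1}(\varepsilon)+m+\frac{(n+m)\sigma_e^2}{\varepsilon^2}\Big]\Big) \tag{14}
$$

experiments. The number of rounds needed is about $\log_2(\|C_{T_1}\|/\varepsilon)$, the number of bits in the dynamic range of the data. It is logarithmic in $T_1$ when the powers of $A$ are bounded. It is linear in $T_1$ when the input excites an exponentially unstable mode.

## IV. Data-driven expressions of minimum-energy controls

### A. Problem formulation

Let $x(0)=0$. If $x_{\rm f}$ is reachable in $T$ steps, its minimum-energy control is $u_T^*=C_T^\dagger x_{\rm f}$. In a large network most targets require prohibitive energy, so we also allow a budget $\rho>0$ and consider

$$
\min_{\|u\|\le\rho}\|C_Tu-x_{\rm f}\|. \tag{15}
$$

The minimum-norm solution of (15) is the minimum-energy control to the affordable state closest to $x_{\rm f}$. It equals $u_T^*$ when $\rho\ge\|u_T^*\|$.

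A *steering rule* assigns to each pair $(x_{\rm f},\rho)$ an input $\hat u$ with $\|\hat u\|\le\rho$. We call it *$\varepsilon$-optimal* for $C_T$ if, for all $x_{\rm f}\in\mathbb R^n$ and $\rho>0$,

$$
\|C_T\hat u-x_{\rm f}\|\le\min_{\|u\|\le\rho}\|C_Tu-x_{\rm f}\|+\varepsilon\rho .
$$

### B. Data-driven controls

For $T\le T_N$, let $\hat C_T=\hat C[0,T)$ and

$$
\hat u=\hat C_T^\top(\hat C_T\hat C_T^\top+\lambda I)^\dagger x_{\rm f}, \tag{16}
$$

where $\lambda\ge0$ is the smallest value for which $\|\hat u\|\le\rho$.

**Theorem IV.1 (Data-driven minimum-energy controls).** *Under the hypotheses of Theorem III.3, with probability at least $1-\delta$, the following hold for all $T\le T_N$.*

*(i) The rule (16) is $2\varepsilon$-optimal for $C_T$.*

*(ii) Let $x_{\rm f}\ne0$ be any state reachable in $T$ steps. Let $\rho$ be the smallest budget for which (16) satisfies $\|\hat C_T\hat u-x_{\rm f}\|\le\varepsilon\rho$. Then*

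$$
\|\hat u\|\le\|u_T^*\|,\qquad\|C_T\hat u-x_{\rm f}\|\le2\varepsilon\|u_T^*\| .
$$

*Proof.* On the event of Theorem III.3, $\|\hat C_T-C_T\|\le\varepsilon$ for all $T\le T_N$. By the Karush–Kuhn–Tucker conditions, (16) solves (15) with $\hat C_T$ in place of $C_T$. The two objectives differ by at most $\varepsilon\rho$ on the feasible set, which proves (i).

For (ii), note that $\|\hat C_Tu_T^*-x_{\rm f}\|\le\varepsilon\|u_T^*\|$. By continuity, the smallest admissible budget exists and satisfies $0<\rho\le\|u_T^*\|$. The true final error is then at most $2\varepsilon\rho$. ∎

The matrices $\hat C_t$ also predict the whole response to any input $u$ within $\varepsilon\|u\|$, at every time $t\le T_N$, although no intermediate state was measured.

**Example 1 (Diffusive network with unknown oscillations).** Let $A$ be diagonalizable, with eigenvector condition number $\chi$. Suppose that all but $p$ eigenvalues lie in $[-1,1]$, and that the others lie anywhere in the closed unit disc. Then $\mu\le\chi^2$ and

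$$
d_T(\varepsilon)\le p+O\big(m\log(2T)\log(2+\chi T\|B\|/\varepsilon)\big). \tag{17}
$$

Indeed, for $\lambda\in(0,1]$ the function $t\mapsto\lambda^t$ is bounded by one in the right half-plane. Its Taylor polynomial of degree $q-1$ at $3\ell/2$ therefore has error at most $1.5\cdot3^{-q}$ on $[\ell,2\ell]$. Negative eigenvalues add a factor $(-1)^t$. Applying this for $\ell=1,2,4,\dots$ shows that $C_T$ is within Frobenius distance $1.5\chi\|B\|\sqrt{mT}\,3^{-q}$ of a matrix of rank at most $p+m+2qm\lceil\log_2T\rceil$. Making this distance at most $\varepsilon\sqrt m$ gives (17).

Thus, with errors of norm at most $\varepsilon$, all controls are learned from $\chi^2(p+m)$ experiments up to logarithmic factors, whatever the size of the network. The estimator is told neither the oscillation frequencies nor that the system has this form. □

**Remark 1 (Initial states).** Suppose the initial states are recorded exactly and are independent of the inputs. Following [3], multiply the data of each horizon on the right by a basis of the kernel of its matrix $X_{0,i}$ of initial states. This removes the free responses, and preserves (A1) if the basis is orthonormal. It costs $\operatorname{rank}X_{0,i}$ experiments for that horizon. To steer from $x_0\ne0$, replace $x_{\rm f}$ by $x_{\rm f}-A^Tx_0$, where $A^Tx_0$ is measured by running the system from $x_0$ with zero input. □

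**Remark 2 (Noise statistics).** No variance of sensor, process or actuator noise is needed. In [3] the recording of the input is also noisy. Suppose $u_j=\bar u_j+w_j$, where the applied input $\bar u_j$ and the noise $w_j$ are independent, white and Gaussian, with variances $1-\sigma_U^2$ and $\sigma_U^2$. Then $\bar u_j-(1-\sigma_U^2)u_j$ is independent of $u_j$, and its effect can be included in $e_j$. So (A1) holds with $(1-\sigma_U^2)B$ in place of $B$, and $\sigma_U^2$ is needed only to rescale $\hat C$. □

## V. Minimum number of required experiments

Fix $(A,B)$, $T$ and $\varepsilon$. We call a possibly randomized learner *reliable* if, for every orthogonal $Q$, when run on the system $(QAQ^\top,QB)$ it returns a rule that is $\varepsilon$-optimal for $QC_T$ with probability at least $2/3$. The learner may know $A$ and $B$, so that only $Q$ is hidden. All these systems have the same Gramian eigenvalues and the same $\mu$.

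A learner need not estimate $C_T$. We therefore first determine when one rule can serve two systems.

**Lemma V.1 (Systems sharing a steering rule).** *Let $C'=QC$ with $Q$ orthogonal, and suppose that one rule is $\varepsilon$-optimal for both $C$ and $C'$. Then*

*(i) $\|C^\top w\|+\|C'^\top w\|\le\|(C+C')^\top w\|+2\varepsilon\|w\|$ for all $w$;*

*(ii) $\|C-C'\|\le36\varepsilon$.*

*Proof.* We take $\rho=1$ throughout.

(i) Let $\|w\|=1$ and $x_{\rm f}=tw$. As $t\to\infty$, we have $\|Cu-tw\|=t-w^\top Cu+O(1/t)$ uniformly on the unit ball. Hence

$$
w^\top C\hat u\ge\|C^\top w\|-\varepsilon-O(1/t). \tag{18}
$$

Add the same inequality for $C'$, and let $t\to\infty$.

(ii) Let $g=\|C-C'\|$, and choose unit vectors $v,z$ with $(C-C')v=gz$. We may assume $g>4\varepsilon$. For $x_{\rm f}=Cv/2$, the rule gives $\|C\hat u-Cv/2\|\le\varepsilon$. Multiplying by $Q$ gives $\|C'\hat u-C'v/2\|\le\varepsilon$, so $\|C'\hat u-x_{\rm f}\|\ge g/2-\varepsilon$.

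Since the rule is $\varepsilon$-optimal for $C'$, the target is at distance at least $g/2-2\varepsilon$ from the convex set $\{C'u:\|u\|\le1\}$. Some unit vector $w_1$ therefore satisfies $w_1^\top x_{\rm f}-\|C'^\top w_1\|\ge g/2-2\varepsilon$. Substituting $x_{\rm f}=(gz+C'v)/2$ yields $g\,w_1^\top z-\|C'^\top w_1\|\ge g-4\varepsilon$. Thus

$$
\|C'^\top w_1\|\le4\varepsilon,\qquad w_1^\top z\ge1-4\varepsilon/g .
$$

Exchanging $C$ with $C'$ and $v$ with $-v$ gives a unit vector $w_2$ with $\|C^\top w_2\|\le4\varepsilon$ and $w_2^\top z\ge1-4\varepsilon/g$. In particular, $\|w_1-w_2\|\le2\sqrt{8\varepsilon/g}$.

Let $w=w_1+w_2$. The vector

$$
(C+C')^\top w=(C-C')^\top(w_1-w_2)+2C'^\top w_1+2C^\top w_2
$$

has norm at most $2\sqrt{8\varepsilon g}+16\varepsilon\le g+24\varepsilon$. The left side of (i) is at least $w^\top(C-C')v\ge2g-8\varepsilon$. Hence $2g-8\varepsilon\le g+28\varepsilon$. ∎

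**Theorem V.2 (Lower bounds for every system).** *Let $(A,B)$ be arbitrary, and consider a reliable learner that uses $N$ experiments.*

*(i) Even if the data are noiseless, and the learner chooses horizons, inputs and initial states adaptively,*

$$
N\ge\tfrac12\,\#\{i:\lambda_i(W_T)>\varepsilon^2\}.
$$

*(ii) Assume (A1), with $T_N\ge T$ and i.i.d. errors $\mathcal N(0,\sigma_e^2I)$, $\sigma_e\ge0$. Let $\gamma=\|C_{T_1}\|/\|C_T\|$. If $\varepsilon\le\|C_T\|/40$, then for an absolute constant $c'>0$,*

$$
N\ge\frac{c'}{\gamma^2}\Big(d_T(\varepsilon)+\frac{(n-1)\sigma_e^2}{\varepsilon^2}\Big).
$$

*Proof.* Write $C=C_T$ and $s_i=s_i(C)$, and let $p_1,\dots,p_n$ be left singular vectors of $C$.

(i) Draw $Q$ from the Haar measure, and fix the randomness of the learner. When it chooses $(T_j,u_j,x_{0,j})$, reveal also $Q^\top x_{0,j}$. The vector $z_j=A^{T_j}Q^\top x_{0,j}+C_{T_j}u_j$ is then known, and the outcome is $Qz_j$. Each experiment thus evaluates $Q^\top$ and $Q$ at one known vector each. By induction and invariance of the Haar measure, given all the revealed information, $Q$ is uniform among the orthogonal matrices with a known restriction to a known subspace $\mathcal S$, where $\dim\mathcal S\le2N$.

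Let $\Theta$ equal $I$ on $\mathcal S$ and $-I$ on $\mathcal S^\perp$. Then $Q$ and $Q\Theta$ have the same conditional law. Suppose that

$$
\|C^\top w\|>\varepsilon\|w\|\quad\text{for some }w\perp\mathcal S. \tag{19}
$$

Lemma V.1(i), applied at the vector $Qw$, shows that no rule is $\varepsilon$-optimal for both $QC$ and $Q\Theta C$. The conditional success probability is then at most $1/2$. Since (19) holds whenever $s_{2N+1}>\varepsilon$, the claim follows.

(ii) We bound $N$ by each of the two terms separately. By (i), $N\ge1$.

*Effective rank.* Let $d=d_T(\varepsilon)$, and suppose $N\le d/(1000\gamma^2)$. Reveal the errors to the learner. The argument above applies with $\mathcal S$ the range of $X=[z_1\ \cdots\ z_N]$, where $z_j=C_{T_j}u_j$. We show that (19) has probability at least $0.8$. The success probability is then at most $0.6$, a contradiction.

If $s_{N+1}>\varepsilon$, then (19) always holds, so assume $s_{N+1}\le\varepsilon$. Write $X=CG+\Xi$, where $G$ contains the first $mT$ entries of the inputs and $\Xi$ is independent of $G$. Let $P$ project onto the vectors of $\operatorname{span}\{p_i:i>N\}$ that are orthogonal to the range of $\Xi$. With $M=PC$, we have

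$$
PX=MG,\qquad\|M\|\le\varepsilon,\qquad\|M\|_F^2\ge\sum_{i>N}s_i^2-N\varepsilon^2\ge(d-2N)\varepsilon^2 .
$$

Condition on $\Xi$. By (G1) and (G2), with probability at least $0.9$,

$$
s_N(PX)\ge\varepsilon\big(\sqrt{d-2N}-\sqrt N-1-\sqrt{2\log10}\big)\ge\varepsilon\sqrt d/2 .
$$

By Markov's inequality, $\|X^\top p_1\|^2\le10N\gamma^2s_1^2$ with probability at least $0.9$.

On both events, there is $w'$ in the range of $P$ with $X^\top w'=-X^\top p_1$ and $\|w'\|\le\|X^\top p_1\|/s_N(PX)\le s_1/(5\varepsilon)$. The vector $w=p_1+w'$ is orthogonal to $\mathcal S$, and $\|w\|<s_1/\varepsilon$. Since $p_1^\top w=1$, also $\|C^\top w\|\ge s_1$. This proves (19).

*Noise.* Let $n\ge2$ and $\sigma_e>0$. By the Gilbert–Varshamov bound, there is a set $\mathcal W$ of unit vectors orthogonal to $p_1$, at mutual distance at least one, with $|\mathcal W|\ge\max\{2,e^{(n-1)/8}\}$. Choose $\vartheta\in(0,\pi/2]$ with $\sin\vartheta=40\varepsilon/s_1$. For $w\in\mathcal W$, let $Q_w$ be the plane rotation that sends $p_1$ to $p_1\cos\vartheta+w\sin\vartheta$. For distinct $w,w'\in\mathcal W$,

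$$
\|(Q_w-Q_{w'})C\|\ge s_1\sin\vartheta\,\|w-w'\|\ge40\varepsilon .
$$

By Lemma V.1(ii), a reliable learner identifies a uniformly drawn $w\in\mathcal W$ with probability at least $2/3$. Let $H$ denote the binary entropy. By Fano's inequality [20], the mutual information between $w$ and the data is at least

$$
\log|\mathcal W|-H(1/3)-\tfrac13\log(|\mathcal W|-1)\ \ge\ 0.08\log|\mathcal W|\ \ge\ \frac{n-1}{100}.
$$

This information is at most the largest Kullback–Leibler divergence of the data under some $Q_w$ from the data under $Q=I$. Since $\|Q_w-I\|_F^2=4(1-\cos\vartheta)\le4\sin^2\vartheta$, each divergence satisfies

$$
\sum_{j=1}^N\frac{\|(Q_w-I)C_{T_j}\|_F^2}{2\sigma_e^2}\le\frac{3200\,N\gamma^2\varepsilon^2}{\sigma_e^2}.
$$

Comparing the last two displays completes the proof. ∎

We can now make (1) precise.

**Corollary V.3 (Sample complexity of minimum-energy control).** *Let $n\ge2$ and $0<\varepsilon\le\min\{s_m(B),\|C_T\|/40\}$. Assume (A1) with i.i.d. errors $\mathcal N(0,\sigma_e^2I)$, and set*

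$$
N_*=d_T(\varepsilon)+n\sigma_e^2/\varepsilon^2 .
$$

*If all horizons equal $T$, then every reliable learner needs $\Omega(N_*)$ experiments. Conversely, $O(\mu KL^2N_*)$ experiments suffice without knowledge of $(A,B)$, where $K=\lceil\log_2(2\|C_{T_1}\|/\varepsilon)\rceil$ and $L=3\log(18KT_1)$. The constants are absolute. For arbitrary horizons in $[T,2T]$, the same holds with constants that depend only on $\|A^T\|$.*

*Proof.* Since $W_T\succeq BB^\top$, we have $m\le d_T(\varepsilon)\le n$. Also $d_T(\varepsilon/2)\le4d_T(\varepsilon)$. The first claim follows from Theorem V.2(ii), and the second from (14) and Theorem IV.1, used with accuracy $\varepsilon/2$ and $\delta=1/6$.

For the last claim, let $\eta=1+\|A^T\|^2$. From $W_{2T}=W_T+A^TW_T(A^T)^\top$ and Weyl's inequality, $\lambda_{2i-1}(W_{2T})\le\eta\lambda_i(W_T)$. Hence $\gamma^2\le\eta$ and $d_{T_1}(\varepsilon)\le2\eta\,d_T(\varepsilon)$. ∎

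Thus, when $\mu$ is bounded, knowing the entire system up to a rotation saves at most logarithmic factors. For general systems the factor $\mu$ is a real cost.

**Theorem V.4 (Necessity of the amplification factor).** *For all integers $k,q\ge1$, there is a family of single-input systems with $n=T=kq$, $\mu\le k+1$ and $d_T(1/2)\le4(q+1)$ that has the following property. Any learner that returns a $\frac12$-optimal rule with probability at least $2/3$ on every member needs $N\ge kq/6-1$ experiments, even if they are noiseless and adaptively designed.*

*Proof.* For a unit vector $\beta=(\beta_0,\dots,\beta_{T-1})$, consider the state $(\zeta,\xi_1,\dots,\xi_{T-1})$ with dynamics

$$
\zeta(t+1)=\beta_0u(t)+\sqrt k\sum_{i\ge1}\beta_i\xi_i(t),\qquad\xi_1(t+1)=\frac{u(t)}{\sqrt k},\qquad\xi_{i+1}(t+1)=\xi_i(t).
$$

Then $\|A^t\|^2\le k+1$ for all $t$, and $\|C_T\|_F^2=1+(T-1)/k\le q+1$. These give the bounds on $\mu$ and $d_T(1/2)$.

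The first row of $C_T$ is $\beta^\top$. Take $\rho=1$ and the target $(t,0,\dots,0)$. By (18), a $\frac12$-optimal rule gives $\beta^\top\hat u\ge\frac12-O(1/t)$, uniformly in $\beta$.

Draw $\beta$ uniformly from the sphere, and assume $N<T$. Each experiment reveals at most one linear functional of $\beta$, chosen by the learner. We may assume these functionals are orthonormal. By rotational invariance, the revealed component $\beta_{\rm o}$ satisfies $\mathbb E\|\beta_{\rm o}\|^2=N/T$. The remaining component is conditionally uniform on a sphere in the other $T-N$ dimensions. Therefore

$$
\mathbb E(\beta^\top\hat u)^2\le\mathbb E\Big[\|\beta_{\rm o}\|^2+\frac{1-\|\beta_{\rm o}\|^2}{T-N}\Big]=\frac{N+1}T .
$$

Letting $t\to\infty$ gives $(N+1)/T\ge\frac23\cdot\frac14$. ∎

For $k=4$, at most one Gramian eigenvalue in this family exceeds $\varepsilon^2=1/4$, while $q$ is arbitrary. Hence the effective rank in Theorem III.3 cannot be replaced by the number of large eigenvalues, even with adaptive experiments.

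**Remark 3 (Control versus identification).** Let $T=n$ and $\varepsilon\to0$ in Theorem V.2(i). Identifying a controllable system exactly then takes at least $n/2$ noiseless experiments, however they are designed. In Example 1, the number needed to learn all controls to a given accuracy does not depend on $n$. □

**Remark 4 (Short experiments).** Our guarantees for horizon $T$ use experiments of length at least $T$. For experiments that start at rest this is unavoidable in general, because shorter ones never excite the last node of a delay line of length $T$. The formulas of [3] do reach longer horizons, using initial states that span $\mathbb R^n$. □

## VI. Conclusion

We have shown that the number of endpoint experiments needed to learn minimum-energy controls is governed by the effective rank of the controllability Gramian and by the total noise power. One polynomial-time estimator attains this number from heterogeneous data, up to logarithmic factors and an unavoidable amplification factor. Open problems include reducing the logarithmic factors and the large constants in our analysis, treating snapshots of a single trajectory without resets, and finding the exact complexity of each strongly non-normal system.
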